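# The price of leaderless collective motions in affine formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine formation can be set in motion without leaders by modifying the weights of its Laplacian matrix. This paper determines, up to constant factors, how much such a motion must amplify shape errors in a large swarm. We consider single integrators whose reference positions evenly fill a fixed bi-Lipschitz image of a cube. This region is $D$ sensing radii across, and the sensing radius is at least a large constant times the spacing of the agents. Consider all memoryless local laws with Lipschitz gain $g$ that converge at rate $\lambda$ and perform a given affine motion at any commanded speed in $[-\bar\kappa,\bar\kappa]$. For $\bar\kappa+\lambda$ up to a constant times $g/D$, we prove that their least amplification is of order $1+D^2(\bar\kappa+\lambda)/g$ in every $\ell^q$ norm, unless the motion maps the region onto itself. In that exceptional case the speed drops out of the formula, at least in $\ell^2$. The lower bound covers nonlinear and time-varying laws, and an explicit linear law with nonsymmetric weights attains it. In contrast, the best rate of a symmetric stress matrix is of order $g/D^4$.

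## I. Introduction

A robot swarm should keep its pattern while it moves, and it should still be able to do so when more robots join. Affine formation control [1], [2] is attractive for this task because each agent only adds up weighted relative positions. Garcia de Marina, Jimenez Castellanos and Yao [3] showed that modified weights also make the formation translate, rotate, scale and shear, with neither leaders nor a common compass. Their stability theorem asks the formation gain to dominate the speed of the motion. It does not say how fast a large swarm can move with bounded gains, nor whether the restriction comes from the proof, the weights or the problem itself.

This paper answers these questions for swarms that evenly fill a solid region, the *silhouette*, with a sensing radius of sufficiently many agent spacings. Let $D$ be the diameter of the silhouette in sensing radii and $g$ the gain available to each agent. Let $\lambda$ be the convergence rate, and let the commanded speed range over $[-\bar\kappa,\bar\kappa]$. For $\bar\kappa+\lambda\le cg/D$, the least amplification of shape errors over all memoryless local laws is

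$$
\Gamma^*\asymp 1+\frac{D^2}{g}(\bar\kappa+\lambda), \tag{1}
$$

unless the motion preserves the silhouette. If it does, the same formula holds in the root-mean-square norm with $\bar\kappa$ deleted. The range $g/D$ has the right order: much higher speeds are impossible, and much higher rates cost an exponential amplification.

Formula (1) has a negative and a positive side. A leaderless swarm that translates by a fixed number of sensing radii per second, with bounded gains, amplifies some errors in proportion to its diameter, whichever memoryless law it runs. On the other hand, linear weights of the form proposed in [3] are optimal once we allow them to be nonsymmetric. They converge at a rate of order $g/D^2$ with bounded amplification, or of order $g/D$ with amplification of order $D$. No symmetric stress matrix exceeds the order $g/D^4$.

The closest work on large affine formations is by Li, Leus and Rajan [4], who optimize symmetric stress matrices numerically and split the swarm into clusters. Scaling laws are known for consensus and displacement-based formations, concerning noise [5], the benefit of asymmetric gains [6], and acceleration by memory [7]. Farnam and Sarlette [8] rule out string stability for chains of double integrators by constructing a bad disturbance. Our lower bound also constructs a disturbance, in the spirit of the pseudomodes of advection operators [9], but here the obstruction is caused by the commanded motion. To our knowledge, (1) is the first sharp scaling law for affine maneuvering.

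Our design borrows several ideas. Nonsymmetric stresses appear in [1], [10], and local affine maps serve as control variables in [11]. Fast averaging by lifted Markov chains is due to [12], [13]. Robots that encode information in their movements are studied in [14]. We combine these ideas so that a static weight matrix runs a fast observer, whose states are small displacements of the agents themselves.

The paper has eight sections. Section II sets the notation and the assumptions. Section III defines the control laws and finds the best rate of symmetric weights. Section IV proves the lower bounds. Sections V and VI construct and analyze the optimal law and give the main result, Theorem 4. Sections VII and VIII contain examples and a discussion.

## II. Preliminaries

### A. Notation and graph theory

There are $n$ agents with positions $p_i\in\mathbb R^m$, stacked in the configuration $p$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_m$ for the standard basis. For $q\in[1,\infty]$ we use the $q$-mean

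$$
\|p\|=\Big(\frac1n\sum_i|p_i|^q\Big)^{1/q},
$$

which is the maximum when $q=\infty$. An $n\times n$ matrix acts on each of the $m$ coordinates separately.

The reference positions are $x_i:=p_i^*$. The graph is fixed by the reference shape: the neighbors of agent $i$ are $\mathcal N_i=\{j\ne i:|x_i-x_j|\le1/D\}$. A law need not use all of them.

### B. Affine desired shape and silhouette

As in [3], the desired shape is the subspace

$$
\mathcal S=\{p:\ p_i=Ax_i+b\ \text{ for all } i,\ \ A\in\mathbb R^{m\times m},\ b\in\mathbb R^m\}.
$$

The *shape error* is $\operatorname{err}(p)=\min_{p'\in\mathcal S}\|p-p'\|$.

The silhouette is a set $\Omega=\Phi([0,1]^m)\subset\mathbb R^m$ of diameter one, where $\Phi$ is bi-Lipschitz. Every convex body has this form after scaling. We denote by $\mathcal A$ the space of real affine functions on $\mathbb R^m$, with norm $|f|_\Omega=\max_\Omega|f|$.

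A collective motion is a nonzero affine vector field $V(x)=Wx+v$, with flow $\phi_s$. We call $V$ a *symmetry* if $\phi_s(\Omega)=\Omega$ for all real $s$.

**Assumption 1.** All $x_i$ lie in $\Omega$. There are $\sigma>0$ and $\rho\ge1$ such that every ball of radius $\sigma$ centered in $\Omega$ contains between $\rho^{-1}n\sigma^m$ and $\rho n\sigma^m$ of the $x_i$.

**Assumption 2.** We have $D\ge C_0$ and $1/D\ge C_0\sigma$, where $C_0$ is sufficiently large in terms of $\Phi$, $\rho$ and $V$.

These assumptions hold throughout. They allow lattices and irregular arrangements, generic or not. They also allow graphs of bounded degree, with $D$ of order $n^{1/m}$. The letters $c,C$ denote positive constants that depend only on $\Phi,\rho,V$, and $\asymp$ means equality up to such constants.

**Lemma 1.** Let $\Omega'\subset\Omega$ contain a ball of radius $\ell$ and have diameter at most $C\ell$. If $\ell/\sigma$ is large enough, then $\Omega'$ contains $\asymp n\ell^m$ agents. Moreover, for every polynomial $f$ of degree at most two, the $q$-mean of $|f(x_i)|$ over these agents is $\asymp\sup_{\Omega'}|f|$.

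*Proof.* The set $\Omega'$ is covered by $O((\ell/\sigma)^m)$ balls of radius $\sigma$ centered in it. A ball of radius $\ell'\ge\sigma$ contains at least $c(\ell'/\sigma)^m$ disjoint balls of radius $\sigma$. This gives the count. By rescaling and the equivalence of norms on polynomials, $|f|\ge c\sup_{\Omega'}|f|$ on a ball of radius $c\ell$ inside $\Omega'$. That ball holds a fixed fraction of the agents of $\Omega'$. ∎

We will use the following *two-ball test*. Fix disjoint balls $B_1,B_2\subset\Omega$. If $p_i$ is close enough to $e_1$ for $x_i\in B_1$ and to $0$ for $x_i\in B_2$, then $\operatorname{err}(p)\ge c$. This follows from Lemma 1, because $\sup_{B_1}|1-f|+\sup_{B_2}|f|\ge c$ for all $f\in\mathcal A$.

Let $N=\lceil C_1D\rceil$ and partition $[0,1]^m$ into $N^m$ equal cubes. Their images $\Omega_\alpha$, $\alpha\in\{1,\dots,N\}^m$, are the *cells*. Two cells are adjacent if their cubes share a face. We fix $C_1$, in terms of $\Phi$ and $V$, so that two agents are neighbors whenever their cells are at distance at most $\max_\Omega|V|/N$.

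We cut each cube into $2m+2$ equal slabs. Their images are the *patches* of the cell, labeled $*,0,\pm1,\dots,\pm m$. By Assumption 2, Lemma 1 applies with $\ell\asymp1/D$ to patches, cells and unions of two adjacent cells.

If $\theta\in\mathcal A$ is the least-squares fit of data $y_i$ on one of these sets, then $\operatorname{mean}(\theta^2)=\operatorname{mean}(\theta y)$. Lemma 1 therefore gives

$$
\sup|\theta|\le C\operatorname{mean}|y_i| \tag{2}
$$

on that set, and for a patch also on its cell. Finally, for $f\in\mathcal A$ and any point $\xi_\alpha\in\Omega_\alpha$,

$$
\sup_{\Omega_\alpha}|f|\asymp|f(\xi_\alpha)|+\frac{|\nabla f|}{D},\qquad |f|_\Omega\asymp|f(\xi_\alpha)|+|\nabla f|. \tag{3}
$$

## III. Agent dynamics and stabilization of an affine static shape

The agents obey

$$
\dot p_i=u_i(t,\kappa(t),p)+d_i(t). \tag{4}
$$

Here $d$ is a locally bounded disturbance, and $\kappa(t)\in[-\bar\kappa,\bar\kappa]$ is a speed command known to all agents. All functions are Borel measurable.

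**Definition 1.** A law is *admissible*, with gain $g$ and speed range $\bar\kappa$, if for all $t$, all $|\kappa|\le\bar\kappa$ and all $i$,

$$
|u_i(t,\kappa,p)-u_i(t,\kappa,p')|\le g\max_{j\in\mathcal N_i\cup\{i\}}|p_j-p_j'|, \tag{5}
$$

$$
u_i(t,\kappa,p)=\kappa AV(x_i)\quad\text{whenever }p_j=Ax_j+b\text{ for all }j. \tag{6}
$$

Condition (6) describes the leaderless motion of [3, Lemma 1]: an affine image of the reference shape moves with the same affine image of the designed velocities. The controller in [3] is

$$
u_i=-h\sum_{j\in\mathcal N_i}\Big(w_{ij}-\frac\kappa h\mu_{ij}\Big)(p_i-p_j),\quad\text{that is,}\quad u=-hLp+\kappa MB^Tp. \tag{7}
$$

There, $L$ is the Laplacian of symmetric weights $w_{ij}$, and $MB^T$ is the Laplacian of the motion parameters $\mu_{ij}$. A law of the form (7) satisfies (5) when the absolute row sums of its matrix are at most $g$.

**Definition 2.** An admissible law has *rate* $\lambda>0$ and *amplification* $\Gamma$ if, for all commands, all disturbances and all $s\le t$, the solutions of (4) satisfy

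$$
\operatorname{err}(p(t))\le\Gamma e^{-\lambda(t-s)}\operatorname{err}(p(s))+\Gamma\int_s^te^{-\lambda(t-\tau)}\|d(\tau)\|\,d\tau. \tag{8}
$$

We denote by $\Gamma^*$ the infimum of $\Gamma$ over all admissible laws with given $g$, $\bar\kappa$ and $\lambda$.

Note that $\Gamma\ge1$. For a linear law it suffices to check (8) with $d=0$, by variation of constants.

We first show what symmetric weights can do. We identify $f\in\mathcal A$ with the vector $(f(x_i))_i\in\mathbb R^n$, and we absorb $h$ into $L$.

**Theorem 1.** Consider the symmetric matrices $L$ supported on the graph and the diagonal, with $L\mathcal A=0$ and absolute row sums at most $g$. The largest possible value of the smallest eigenvalue of $L$ on $\mathcal A^\perp$ is $\asymp g/D^4$. In particular, every admissible law (7) with symmetric $w_{ij}$ has $\lambda\le Cg/D^4$.

*Proof.* Let $\chi_i$ be the first coordinate of $x_i$, and let $y_i=\chi_i^2$. Expand the fourth power below. Since $L$ annihilates $\mathbf 1_n$ and $\chi$ from both sides, only the middle term survives:

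$$
6\,y^TLy=\sum_{i,j}l_{ij}(\chi_i-\chi_j)^4\le \frac{ng}{D^4}.
$$

By Lemma 1, the projection of $y$ on $\mathcal A^\perp$ has squared Euclidean norm at least $cn$. Hence $L$ has an eigenvalue at most $Cg/D^4$ on $\mathcal A^\perp$. Starting along its eigenvector with $\kappa=0$ gives the last claim.

Conversely, for adjacent cells $\alpha\sim\alpha'$, let $\Pi_{\alpha\alpha'}$ restrict a vector to the two cells and subtract its least-squares affine fit there. This is an orthogonal projection. By (2), the matrix $L=cg\sum_{\alpha\sim\alpha'}\Pi_{\alpha\alpha'}$ has absolute row sums at most $g$ if $c$ is small.

Take $q=2$ and any $y\in\mathbb R^n$. Put $\mathcal E=\sum_{\alpha\sim\alpha'}\|\Pi_{\alpha\alpha'}y\|^2$, and let $\theta_\alpha$ be the fit of $y$ on the cell $\alpha$. On that cell, the residual of the two-cell fit is the orthogonal sum of $y-\theta_\alpha$ and the difference of the two fits. Hence the residuals $y-\theta_\alpha$ together have squared norm at most $C\mathcal E$. Also, by Lemma 1 and (3),

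$$
N^{-m}\sum_{\alpha\sim\alpha'}|\theta_\alpha-\theta_{\alpha'}|_\Omega^2\le CD^2\mathcal E.
$$

Let $\bar\theta$ be the average of the $\theta_\alpha$. The Poincaré inequality on the grid $\{1,\dots,N\}^m$ has a constant of order $N^2$, so $N^{-m}\sum_\alpha|\theta_\alpha-\bar\theta|_\Omega^2\le CD^4\mathcal E$. Thus $\|y-\bar\theta\|^2\le CD^4\mathcal E$, which is the required eigenvalue bound. ∎

## IV. Limits of affine maneuvering

Think of a configuration as a function of the reference position $x$. Conditions (5) and (6) then force every admissible law to approximate the transport equation $\partial_tp=\kappa(\partial_xp)V$. Where $\kappa V$ points out of $\Omega$, this equation needs boundary data, and a leaderless formation has none. We exploit this with a bump that starts outside the silhouette, where there are no agents, and is then carried into it.

**Theorem 2.** For every $q\in[1,\infty]$, every admissible law with rate $\lambda$ and amplification $\Gamma$ satisfies:

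1. $\Gamma\ge c\lambda D^2/g$;
2. $\Gamma\ge c\bar\kappa D^2/g$, if $V$ is not a symmetry;
3. $\bar\kappa\le Cg/D$ and $\Gamma\ge c\exp(c\lambda D/g)$.

*Proof.* Fix a smooth compactly supported function $f$ and numbers $s_0\ge0$ and $\epsilon>0$. Define

$$
\Theta(s,x)=\phi_s(x)+\epsilon f(\phi_{s-s_0}(x))\,e_1.
$$

Since $\Theta(s+\tau,x)=\Theta(s,\phi_\tau(x))$, we have $\partial_s\Theta=(\partial_x\Theta)V$. For $0\le s\le s_0$, the second derivatives of $\Theta$ in $x$ are bounded by $C\epsilon$.

For a constant command $\kappa\ge0$, put $p_i(t)=\Theta(\kappa t,x_i)$. Fix $i$ and $t$ with $0\le\kappa t\le s_0$. Let $p'\in\mathcal S$ be given by the first-order Taylor polynomial of $\Theta(\kappa t,\cdot)$ at $x_i$. By (6), $u_i(t,\kappa,p')=\dot p_i$. Moreover, $|p_j-p_j'|\le C\epsilon/D^2$ for $j\in\mathcal N_i\cup\{i\}$. By (5), $p(t)$ therefore solves (4) with a disturbance satisfying

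$$
|d_i(t)|\le C\epsilon g/D^2. \tag{9}
$$

For claim 1, take $\kappa=s_0=0$, and let $f$ equal one and zero on two disjoint balls in $\Omega$. Then $p$ is constant, and $\operatorname{err}(p)\ge c\epsilon$ by the two-ball test. Letting $t\to\infty$ in (8) gives $c\epsilon\le C\Gamma\epsilon g/(\lambda D^2)$.

For claim 2, assume $\bar\kappa>0$. After changing the signs of $V$ and $\kappa$ if necessary, there is $s_0>0$ with $\phi_{s_0}(\Omega)\not\subset\Omega$. The set $\Omega$ is the closure of its interior. Hence it contains disjoint balls $B$ and $B_2$ with $\phi_{s_0}(B)\cap\Omega=\emptyset$. Let $f$ be supported in $B$ and equal to one on a smaller ball, and take $\kappa=\bar\kappa$.

The function $f\circ\phi_{-s_0}$ vanishes on $\Omega$, so $p(0)=p^*$ and the initial error is zero. At time $t=s_0/\bar\kappa$ we have $p_i=\phi_{s_0}(x_i)+\epsilon f(x_i)e_1$, so the error is at least $c\epsilon$. Now (8) and (9) give

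$$
c\epsilon\le\Gamma\,\frac{s_0}{\bar\kappa}\,\frac{C\epsilon g}{D^2}.
$$

For claim 3, compare $p^*$ with the configuration that has all agents at $x_i$. Conditions (5) and (6) give $\bar\kappa|V(x_i)|\le g/D$. By Lemma 1, $\max_i|V(x_i)|\ge c$, which proves the speed limit.

Finally, let $\kappa=0$ and $d=0$, and choose two disjoint balls of fixed radius $2r$ in $\Omega$. Start with $p_i=e_1$ on the first ball and $p_i=0$ elsewhere. Consider either ball, and put $k_0=\lfloor rD\rfloor$. For $0\le k\le k_0$, let $\epsilon_k(t)$ be the largest distance from that ball's initial value among the agents with $x_i$ within $r+k/D$ of its center.

Configurations in which all agents coincide are equilibria. Hence (5) gives $\epsilon_k(t)\le g\int_0^t\epsilon_{k+1}$ for $k<k_0$, and Grönwall's inequality gives $\epsilon_{k_0}(t)\le e^{gt}$. It follows that

$$
\epsilon_0(t)\le e^{gt}\frac{(gt)^{k_0}}{k_0!}\le2^{-k_0}\quad\text{at }t=\frac{k_0}{10g}.
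$$

Since $D$ is large, the two-ball test gives $\operatorname{err}(p(t))\ge c$. As $\operatorname{err}(p(0))\le1$, (8) yields $\Gamma\ge ce^{\lambda k_0/(10g)}$. ∎

**Remark 1.** The amplitude $\epsilon$ is arbitrary. Claim 2 therefore concerns arbitrarily small perturbations of the nominal maneuver $\phi_{\kappa t}(x_i)$.

## V. Modified Laplacian matrix

We now construct weights that attain these bounds. All coordinates use the same weights, so we work with one coordinate $p\in\mathbb R^n$. On $\mathcal A$, the desired motion (6) reads $\dot f=\kappa Xf$, where

$$
X:\mathcal A\to\mathcal A,\qquad Xf=V\cdot\nabla f.
$$

### A. Storing estimates in the shape

In each cell, the patch $*$ represents the local state of the formation, which we call the *body*. Each of the other $2m+1$ patches is a *register*. It stores an estimate of the affine map of the whole formation as a displacement from the body.

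We need two spaces.

- $\mathcal B$ consists of the functions on $\Omega$ that are affine on each cell. Its norm is the $q$-mean over $\alpha$ of $\sup_{\Omega_\alpha}|\beta|$, which is equivalent to the $L^q(\Omega)$ norm.
- $\mathcal R$ consists of the families $\psi=(\psi_{\alpha,k})$ of elements of $\mathcal A$, with $k\in\{0,\pm1,\dots,\pm m\}$. Its norm is the $q$-mean of $|\psi_{\alpha,k}|_\Omega$.

We regard $\mathcal A$ as a subspace of $\mathbb R^n$, of $\mathcal B$, and of $\mathcal R$ (the constant families). The three induced norms are equivalent to $|\cdot|_\Omega$. The operator $X$ acts on $\mathcal R$ entry by entry.

Define $J_\alpha:\mathcal A\to\mathcal A$ by $J_\alpha f=f-(1-1/N)f(\xi_\alpha)$. It keeps the gradient of $f$ and divides its value at $\xi_\alpha$ by $N$. By (3),

$$
\sup_{\Omega_\alpha}|J_\alpha f|\asymp|f|_\Omega/D. \tag{10}
$$

Let $\theta_{\alpha,k}$ be the least-squares affine fit of $p$ on the patch $(\alpha,k)$. Let $P$ be the $L^2(\Omega)$-orthogonal projection onto $\mathcal A$. We use the following linear maps.

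| Map | Definition |
|---|---|
| $G:\mathbb R^n\to\mathcal B$ | $Gp=\theta_{\alpha,*}$ on $\Omega_\alpha$ |
| $H:\mathcal B\to\mathbb R^n$ | $(H\beta)_i=\beta(x_i)$ |
| $R:\mathbb R^n\to\mathcal R$ | $(Rp)_{\alpha,k}=\theta_{\alpha,*}+J_\alpha^{-1}(\theta_{\alpha,k}-\theta_{\alpha,*})$ |
| $E:\mathcal R\to\mathbb R^n$ | $(E\psi)_i=(J_\alpha\psi_{\alpha,k})(x_i)$ on the patch $(\alpha,k)$, and $0$ on the patches $*$ |
| $F:\mathcal R\to\mathcal B$ | $F\psi=\psi_{\alpha,0}$ on $\Omega_\alpha$ |
| $K:\mathcal B\to\mathcal R$ | $(K\beta)_{\alpha,k}=N^mP(\beta\,\mathbf 1_{\Omega_\alpha})$ |
| $\Lambda:\mathcal B\to\mathbb R^n$ | $\Lambda=(I-ER)H$ |

Thus $R$ reads the registers and $E$ writes to them. All seven maps act cell by cell.

**Lemma 2.** For every $q$, we have $\|R\|\le CD$ and $\|E\|\le C/D$, and the maps $G,H,F,K,P,\Lambda$ have norm at most $C$. Moreover,

$$
G\Lambda=I,\qquad GE=0,\qquad R\Lambda=0,\qquad RE=I. \tag{11}
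$$

The maps $G,H,R,F,P$ fix every $f\in\mathcal A$, and $\Lambda f+Ef=f$. The average of the entries of $K\beta$ is $P\beta$.

*Proof.* The bounds for $G,H,F,R,E$ follow from Lemma 1, (2), (3) and (10). They imply the bound for $\Lambda$. For $P$ and $K$, use $|P\beta|_\Omega\le C\int_\Omega|\beta|$.

A least-squares fit reproduces affine data. This gives $GH=I$, $GE=0$, $RE=I$ and the claims about fixed functions. The identities for $\Lambda$ follow from its definition. Summing $P(\beta\mathbf 1_{\Omega_\alpha})$ over the cells gives the last claim. ∎

### B. Fast agreement between the registers

The registers will agree through a lifted random walk of the type introduced in [12]. Its states are the pairs $(\alpha,k)$, and it has two kinds of transitions.

- At rate one, a walker with label $\pm l$ moves to the cell $\alpha\pm e_l$. If that cell does not exist, it reverses its label instead. A walker with label $0$ rests.
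- At rate $1/N$, the label is redrawn uniformly.

The first kind permutes the states, with cycles of length $2N$ along the lines of the grid. Hence the generator $Q$ has zero row sums and zero column sums. We let $Q$ act on $\mathcal R$.

**Lemma 3.** There is $c_1\in(0,1]$ such that $\|e^{tQ}\delta\|\le Ce^{-3c_1t/D}\|\delta\|$ for every $q$, every $t\ge0$ and every $\delta\in\mathcal R$ with zero average.

*Proof.* Let $t_0=(4m+2)N$. Consider the paths with exactly $m+2$ redraws in $[0,t_0]$ that satisfy these conditions:

- The first redraw occurs in $[0,N]$.
- The next $m$ redraws follow after gaps of at most $4N$ each.
- These $m+1$ redraws select the labels $+1,\dots,+m,0$, in this order.
- The last redraw occurs in $[t_0-N,t_0]$.

The joint density of the redraw times is $e^{-(4m+2)}N^{-(m+2)}$. The prescribed labels have probability $(2m+1)^{-(m+1)}$.

During the $l$-th gap the walker runs around a cycle in direction $l$. It reaches any given cell of that line after some number $j<2N$ of steps. Markov's inequality for the gamma distribution gives

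$$
\int_0^{4N}e^{-s}\frac{s^j}{j!}\,ds\ge1-\frac{j+1}{4N}\ge\frac12.
$$

After integrating over the $m$ gaps, every cell therefore receives weight at least $2^{-m}$. The walker then rests until the last redraw, which spreads this weight equally over the labels. The remaining steps are permutations, so they preserve a uniform lower bound. Integrating over the first and last redraw times contributes a factor $N^2$.

Thus every entry of $e^{t_0Q}$ is at least $cN^{-m}$. We can write $e^{t_0Q}$ as a convex combination of the averaging matrix, with a weight bounded below, and a doubly stochastic matrix. Doubly stochastic matrices do not increase the norm of $\mathcal R$. Iterating proves the lemma. ∎

### C. Weights and motion parameters design

The design has two versions, which differ in an operator $T$ on $\mathcal B$.

In the *general version*, $T=0$.

In the *symmetry version*, $V$ must be a symmetry, and we set

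$$
T\beta=\frac N2P_{\mathcal B}\big(\beta\circ\phi_{1/N}-\beta\circ\phi_{-1/N}\big),
$$

where $P_{\mathcal B}$ is the $L^2(\Omega)$-orthogonal projection onto $\mathcal B$. The flow preserves $\Omega$ and has a constant Jacobian, so it preserves volume. Hence $T$ is skew-adjoint in $L^2(\Omega)$. The projection $P_{\mathcal B}$ acts cell by cell and is bounded in the maximum norm, so $\|T\|\le CD$ for $q=\infty$.

In both versions $T$ maps $\mathcal A$ into itself, and we call its restriction $Y$. In the symmetry version, $f\circ\phi_s=e^{sX}f$ gives $Y=N\sinh(X/N)$. With $\Delta=X-Y$, we thus have

$$
\|\Delta\|\le C\ \ \text{(general version)},\qquad\|\Delta\|\le C/D^2\ \ \text{(symmetry version)}. \tag{12}
$$

Given $h>0$, define

$$
\omega=\frac{c_1h}{D},\qquad\gamma=\epsilon_0\omega,\qquad\eta=2\lambda+\bar\kappa\|\Delta\|+\frac h{D^2}, \tag{13}
$$

where the constant $\epsilon_0\in(0,1]$ will be fixed in Section VI. For a configuration $p$, put

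$$
\beta=Gp,\qquad\psi=Rp,\qquad y=p-\Lambda\beta-E\psi.
$$

We propose the control law

$$
\begin{aligned}
u&=\Lambda u_\beta+Eu_\psi-\eta y,\\
u_\beta&=\kappa T\beta+\eta(F\psi-\beta)+\kappa F\Delta\psi,\\
u_\psi&=(hQ+\kappa X)\psi+\gamma K(\beta-F\psi).
\end{aligned} \tag{14}
$$

The registers agree quickly and are corrected toward the global fit of the body. The body follows them at the rate $\eta$. All these quantities are linear functions of the current configuration, so the law has no internal state.

**Lemma 4.** If $\bar\kappa+\lambda\le h/D$, then (14) is admissible with gain $C_2h$, where $C_2$ does not depend on $\epsilon_0$. It has the form (7), with weights $w_{ij}$ that need not be symmetric.

*Proof.* Only $Q$ and $T$ couple different cells. By the choice of $C_1$, the agents that they couple are neighbors.

If $p=f\in\mathcal A$, Lemma 2 gives $\beta=\psi=f$ and $y=0$. Then $u_\beta=u_\psi=\kappa Xf$, so $u=\kappa Xf$. This is (6).

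The matrix of (14) is affine in $\kappa$, and it annihilates constants for every $\kappa$. Both of its coefficients are therefore Laplacian matrices, which gives (7).

Finally, Lemma 2 with $q=\infty$ bounds the absolute row sums by $C\big(h+\gamma+(\bar\kappa+\eta)D\big)$. By (12) and (13), this is at most $C_2h$. ∎

## VI. Stability analysis

The next theorem bounds the shape error. It also bounds the accumulated error in the velocity of the affine map, so a large error cannot be hidden inside $\mathcal S$.

**Theorem 3.** There are constants $c,\epsilon_0$ with the following property. Let $h=g/C_2$ and $\bar\kappa+\lambda\le cg/D$. Use the general version with any $q\in[1,\infty]$, or the symmetry version with $q=2$. Then (14) is admissible with gain $g$, and it has rate $\lambda$ and amplification

$$
\Gamma=C\Big(1+\frac{D^2}{g}\big(\lambda+\bar\kappa\|\Delta\|\big)\Big). \tag{15}
$$

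Moreover, for every solution with $d=0$ there is a path $\hat p(t)\in\mathcal S$, starting at a point of $\mathcal S$ nearest to $p(0)$, such that

$$
\|p(t)-\hat p(t)\|\le\Gamma e^{-\lambda t}\operatorname{err}(p(0)),\qquad\int_0^\infty\|\dot{\hat p}-\kappa MB^T\hat p\|\,dt\le\Gamma\operatorname{err}(p(0)). \tag{16}
$$

*Proof.* Choose $c$ so that Lemma 4 applies and $\lambda+\bar\kappa\|X\|\le\omega$. The law is linear, and shifting time only shifts the command. It therefore suffices to prove (16).

Subtract the solution that starts at the nearest point of $\mathcal S$, which remains in $\mathcal S$ by (6). We may then consider a single coordinate with $\|p(0)\|\le r_0$, where $r_0$ is the initial shape error.

*Step 1: error variables.* By (11), $Gy=0$ and $Ry=0$. Hence the closed loop is

$$
\dot\beta=u_\beta,\qquad\dot\psi=u_\psi,\qquad\dot y=-\eta y.
$$

Let $\bar\psi\in\mathcal A$ be the average of the registers. Define $a(t)\in\mathcal A$ by

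$$
\dot a=(\kappa Y-\eta)a+(\eta+\kappa\Delta)\bar\psi,\qquad a(0)=0,
$$

and put

$$
z=\beta-a,\qquad\zeta=\bar\psi-a,\qquad\delta=\psi-\bar\psi.
$$

Then $\beta-F\psi=z-\zeta-F\delta$. The columns of $Q$ sum to zero, so Lemma 2 gives $\dot{\bar\psi}=\kappa X\bar\psi+\gamma P(z-\zeta-F\delta)$. Substituting, we obtain

$$
\begin{aligned}
\dot z&=(\kappa T-\eta)z+F(\eta+\kappa\Delta)\delta,\\
\dot\zeta&=(\kappa Y-\eta-\gamma)\zeta+\gamma P(z-F\delta),\\
\dot\delta&=(hQ+\kappa X)\delta+\gamma(K-P)(z-\zeta-F\delta).
\end{aligned} \tag{17}
$$

Since $a=\Lambda a+Ea$, we also have

$$
p-a=\Lambda z+E(\zeta+\delta)+y,\qquad\dot a-\kappa Xa=(\eta+\kappa\Delta)\zeta. \tag{18}
$$

By Lemma 2, $\|z(0)\|+\|y(0)\|\le Cr_0$ and $\|\zeta(0)\|+\|\delta(0)\|\le CDr_0$.

*Step 2: the homogeneous parts of (17).* The evolution generated by $\kappa(t)T$ is uniformly bounded. Indeed, it is the identity in the general version and an $L^2$ isometry in the symmetry version. The same holds for its restriction to $\mathcal A$, which is generated by $\kappa(t)Y$.

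The operators $Q$ and $X$ commute. On families with zero average, Lemma 3 therefore bounds the evolution of $hQ+\kappa(t)X$ over a time $\tau$ by

$$
Ce^{-(3\omega-\bar\kappa\|X\|)\tau}\le Ce^{-(\lambda+\omega)\tau}.
$$

Both $\delta$ and its forcing term have zero average. Since $\eta\ge2\lambda$, the three homogeneous equations decay at rates at least $\lambda+\nu$, with $\nu=\eta/2$, $\gamma$ and $\omega$, respectively.

*Step 3: closing the loop.* Fix $t$, and write $[z]=\int_0^te^{\lambda s}\|z(s)\|\,ds$, and likewise for the other signals. Apply variation of constants to (17), both pointwise and after integration. Using $\|\eta+\kappa\Delta\|\le2\eta$, we get

$$
\begin{aligned}
e^{\lambda t}\|z(t)\|+\eta[z]&\le C\big(r_0+\eta[\delta]\big),\\
e^{\lambda t}\|\zeta(t)\|+\gamma[\zeta]&\le C\big(Dr_0+\gamma[z]+\gamma[\delta]\big),\\
e^{\lambda t}\|\delta(t)\|+\omega[\delta]&\le C\big(Dr_0+\gamma\Sigma\big),
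\end{aligned} \tag{19}
$$

where $\Sigma=[z]+[\zeta]+[\delta]$ and $C$ does not depend on $\epsilon_0$.

The first two lines give $\Sigma\le C(r_0/\eta+Dr_0/\gamma+[\delta])$. The third gives $[\delta]\le C(Dr_0/\omega+\epsilon_0\Sigma)$. We now fix $\epsilon_0$ small enough to absorb the last term into the left side. By (13), both $1/\eta$ and $D/\gamma$ are at most $CD^2/h$. Hence, uniformly in $t$,

$$
\Sigma\le CD^2r_0/h.
$$

Inserting this bound in (19) yields

$$
e^{\lambda t}\|z(t)\|\le C\Big(1+\frac{\eta D^2}{h}\Big)r_0,\qquad e^{\lambda t}\big(\|\zeta(t)\|+\|\delta(t)\|\big)\le CDr_0.
$$

The last factor $D$ is canceled by $\|E\|\le C/D$ in (18). Since $y(t)=e^{-\eta t}y(0)$, we conclude that

$$
\|p(t)-a(t)\|\le C\Big(1+\frac{\eta D^2}h\Big)e^{-\lambda t}r_0,\qquad\int_0^t\|\dot a-\kappa Xa\|\,ds\le C\eta\Sigma\le C\frac{\eta D^2}hr_0.
$$

Let $\hat p$ be $a$ plus the solution subtracted at the start. With the value of $\eta$ in (13), we obtain (15) and (16). ∎

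In particular, when $d=0$ we have $p(t)\to\mathcal S$ and $\dot p-\kappa MB^Tp\to0$ from every initial condition. These are the conclusions of [3, Theorem 1], now for arbitrarily varying commands of size up to a constant times $g/D$.

We can now state the main result.

**Theorem 4.** Under Assumptions 1 and 2, there is $c>0$ such that the following holds whenever $\lambda>0$, $\bar\kappa\ge0$ and $\bar\kappa+\lambda\le cg/D$.

1. If $V$ is not a symmetry of the silhouette, then for every $q\in[1,\infty]$,
$$
\Gamma^*\asymp1+\frac{D^2}g(\bar\kappa+\lambda).
$$
2. If $V$ is a symmetry and $q=2$, then
$$
\Gamma^*\asymp1+\frac{D^2}g\lambda.
$$

In both cases, a linear law of the form (7) attains the order of $\Gamma^*$.

*Proof.* The lower bounds follow from $\Gamma\ge1$ and Theorem 2. The upper bounds follow from Theorem 3, Lemma 4 and (12). In the symmetry version, note that $D^2\bar\kappa\|\Delta\|/g\le C\bar\kappa/g\le C$. ∎

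## VII. Examples

The following table lists the main regimes. Rates and speeds are given up to small constant factors.

| Weights and motion | Rate $\lambda$ | Speed $\bar\kappa$ | Amplification |
|---|---|---|---|
| Symmetric $w_{ij}$ | $O(g/D^4)$ | any | any |
| Law (14), any motion | $g/D^2$ | $g/D^2$ | $\Theta(1)$ |
| Law (14), any motion | $g/D$ | $g/D$ | $\Theta(D)$ |
| Law (14), a symmetry, $q=2$ | $g/D^2$ | $g/D$ | $\Theta(1)$ |

*Translation.* A translation is never a symmetry. With bounded amplification, the swarm can therefore advance only $O(g/D)$ sensing radii per unit time. Agents with a common compass could instead add a common velocity to the static law, which leaves the shape error unchanged. The term $D^2\bar\kappa/g$ in (1) is thus the price of generating the velocity from the shape.

*Rotation.* Take $q=2$, $\lambda=g/D^2$ and $\bar\kappa$ of order $g/D$. A disk-shaped swarm can spin about its center with bounded amplification. A square swarm spinning at the same speed has amplification at least $cD$ under every admissible law, because its corners leave the silhouette.

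*Persistent disturbances.* Suppose that $\bar\kappa$ is at most a small constant times $g/D$, and choose $\lambda=\bar\kappa+g/D^2$. By (8) and (15), a formation that starts in $\mathcal S$ satisfies

$$
\operatorname{err}(p(t))\le\frac{CD^2}{g}\sup_\tau\|d(\tau)\|.
$$

If $\bar\kappa>0$ and $V$ is not a symmetry, the disturbance (9) shows that no admissible law improves this order.

## VIII. Discussion and future work

For evenly filled swarms with a sufficiently large sensing radius, we have found the order of the optimal trade-off between speed, convergence rate and error amplification in memoryless leaderless affine maneuvering. The slow convergence of stress matrices is due to their symmetry and can be removed. The cost of moving beyond the silhouette cannot be removed within this class of laws.

The result has some limits. The weights are computed offline from the reference shape. The constants are not optimized, and each cell needs at least $(m+1)(2m+2)$ agents, so the construction does not apply to minimally connected graphs. Collisions and saturation are not modeled, and the lower bounds do not cover agents with internal memory.

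Two questions remain open: whether the second part of Theorem 4 holds for $q\ne2$, and what the optimal trade-off is on a prescribed sparse graph.

## References

[1] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, no. 10, pp. 2877–2891, 2016.

[2] S. Zhao, "Affine formation maneuver control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 63, no. 12, pp. 4140–4155, 2018.

[3] H. Garcia de Marina, J. Jimenez Castellanos, and W. Yao, "Leaderless collective motions in affine formation control," arXiv:2104.03412, 2021.

[4] Z. Li, G. Leus, and R. T. Rajan, "Multicluster design and control of large-scale affine formations," arXiv:2603.27020, 2026.

[5] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

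[6] H. Hao, P. Barooah, and P. G. Mehta, "Stability margin scaling laws for distributed formation control as a function of network structure," arXiv:1005.0351, 2010.

[7] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[9] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[10] S. J. Gortler, C. Gotsman, L. Liu, and D. P. Thurston, "On affine rigidity," arXiv:1011.5553, 2010.

[11] K. Cao and L. Xie, "Element-based formation control: A unified perspective from continuum mechanics," arXiv:2604.04027, 2026.

[12] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, 2000.

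[13] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. ACM Symposium on Theory of Computing*, 1999.

[14] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," in *Proc. OPODIS*, 2009.
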